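# No-Regret Learning Can Select an Uncomputable Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortiz, Schapire and Kakade suggested that maximum entropy might describe which correlated equilibrium (CE) natural learning reaches. We show that, for the standard no-regret rules, no computable principle does so in all games. We construct many-player, two-action games with rational, non-generic payoffs in which empirical play converges, with high probability, to a CE whose probabilities are uncomputable. The limit is the same for Hedge, for regret matching, and for every other rule that starts without bias and follows cumulative payoffs up to a prescribed tolerance $Kt^\alpha$, $\alpha<1$. The marginals of such common limits are exactly the limit-computable distributions. The construction also gives bimatrix games in which the time average of discrete multiplicative weights converges to an uncomputable coarse CE.

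## 1 INTRODUCTION

When adaptive agents interact repeatedly, we would like to predict their long-run behavior from their payoffs. Learning theory supplies part of such a prediction. If every player keeps its internal regret small, then empirical play approaches the set of correlated equilibria [Aumann, 1974, Foster and Vohra, 1999, Hart and Mas-Colell, 2000]. That set can be large, and the guarantee does not say which point in it, if any, is reached.

Ortiz, Schapire and Kakade [2007] proposed the CE of maximum entropy (Maxent CE) as a selection, and gave a negotiation procedure that converges to it. They also hoped that, as in thermodynamics, a principle of this kind could describe the outcome of simple individual learning. In their experiments, however, no-regret play did not appear to settle on a particular CE. They left open how its limiting behavior might be characterized.

One could blame this difficulty on sampling noise, on differences between learning rules, or on a failure to converge. A selection principle might then survive in a qualified form: whenever the standard rules do converge, and all to the same point, the principle identifies that point.

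In this paper we show that no computable principle achieves even this. We build finite games in which the standard rules agree, with high probability, on a single limiting CE. On designated players, that CE can have any prescribed limit-computable marginal. Each player has two actions, the payoffs are rational, and the learners start from their usual uninformed state. The games are specially designed, and we make no claim about generic payoffs.

The main obstacle is noise. At time $t$, a no-regret learner may disregard cumulative payoff differences of order $\sqrt t$, so anything stored at a fixed scale eventually becomes unreadable. Geometrically expanding cycles outrun the noise, but each cycle then takes a constant fraction of the elapsed time, which makes empirical play oscillate. We work between these two scales. The players implement a clock and a reversible computer that periodically enlarges its own unit of payoff. Each enlargement reduces the relative error, while each step of the computation takes a vanishing fraction of the elapsed time.

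## 2 PRELIMINARIES

There are $n$ players, each with actions $\pm1$ and a payoff function $M_i$ with values in $[0,1]$. The *rate* of player $i$ is
$$D_i(a_{-i})=M_i(+1,a_{-i})-M_i(-1,a_{-i}).$$
Any rates bounded by $1$ in absolute value arise from the payoffs $M_i=(1+a_iD_i)/2$. A distribution $P$ on joint actions is a CE if, for every $i$,
$$E_P[D_i\mathbf 1\{a_i=-1\}]\le 0\le E_P[D_i\mathbf 1\{a_i=+1\}].\tag{1}$$

Given play $a^1,a^2,\dots$, let $\hat P_t$ be the empirical distribution of the first $t$ joint actions. The *score* and the *regrets* of player $i$ are
$$U_i(t)=\sum_{r\le t}D_i(a^r_{-i}),\qquad R_i^\pm(t)=\pm\sum_{r\le t:\ a_i^r=\mp1}D_i(a_{-i}^r).$$
Thus $U_i=R_i^+-R_i^-$. With two actions, external and internal regret coincide. We write $[x]_+=\max(x,0)$.

In each rule below, the first action is a fair coin flip, and the players randomize independently given the history.

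* *Hedge* [Freund and Schapire, 1997] plays $+1$ in round $t$ with probability $1/(1+e^{-\eta_tU_i(t-1)})$.
* *Regret matching* plays $\pm1$ with probability proportional to $[R_i^\pm]_+$, and flips a fair coin if both vanish.
* *Inertial regret matching*, the main procedure of Hart and Mas-Colell [2000], switches to action $\pm1$ after round $t$ with probability $[R_i^\pm(t)]_+/(\mu t)$, where $\mu>2$.
* *Fictitious play* plays the sign of its score and breaks ties by a fair coin.

We need only two properties of these rules. The first is a quantitative variant of the mean-based condition of Braverman et al. [2018].

**Definition 1 (Payoff-Led Play)** Call round $t$ *exceptional* if $a_i^tU_i(t-1)<-Kt^\alpha$ for some $i$. A random sequence of play is *$(\alpha,K,\gamma)$-payoff-led* if both of the following hold.

* **(L1)** With probability at least $1-\gamma$, for every $T$, at most $KT^\alpha$ of the first $T$ rounds are exceptional.
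* **(L2)** For every set $S$ of players and every round $t$, the following event has probability at most $2^{-|S|}$: each $i\in S$ has $U_i(r)\le0$ for all $r<t$, and yet plays $+1$ in round $t$.

A distribution is *limit-computable* if it is the limit of a computable sequence of rational distributions. No rate of convergence is required. For example, the uncomputable number $\sum 2^{-i}$, summed over the indices $i\ge1$ of halting programs, is a limit-computable probability.

## 3 THE SELECTED EQUILIBRIUM AND ITS PROPERTIES

We state the results here and derive the corollaries. Section 4 proves Theorem 1, and Section 5 proves Proposition 1 and Theorem 2.

### 3.1 THE RULES COVERED

**Proposition 1 (Standard Rules Are Payoff-Led)** *Fix $n$, $\alpha\in(5/6,1)$, $\gamma>0$, $\eta>0$ and $\mu>2$. There is a $K$ such that play in every $n$-player two-action game is $(\alpha,K,\gamma)$-payoff-led in each of these cases:*

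*(a) each player uses regret matching, fictitious play, or Hedge with $\eta_t\ge\eta/\sqrt t$, where different players may use different rules;*

*(b) all players use inertial regret matching.*

### 3.2 UNIVERSALITY

Identify programs with integers $h\ge1$. We read the output of a program as a sequence of rational distributions on $\{\pm1\}^m$, preceded by a fixed point mass. A finite sequence is said to converge to its last term.

**Theorem 1 (Universality of Selection)** *Fix rationals $\alpha\in(0,1)$ and $\gamma\in(0,1/4)$, and an integer $m\ge1$. There are an integer $n$ and rational distributions $P_b$ on $\{\pm1\}^n$, for $b\in\{\pm1\}^m$, such that the first $m$ players play $b$ under $P_b$. There is also an algorithm that, given positive integers $h$ and $K$, outputs an $n$-player two-action game $G(h,K)$ with rational payoffs in $[0,1]$ and the following properties.*

*(a) Every $P_b$ is a CE of $G(h,K)$.*

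*(b) For every $(\alpha,K,\gamma)$-payoff-led play of $G(h,K)$, the following holds with probability at least $1-2\gamma$. If the sequence printed by $h$ converges to $p$, then*
$$\hat P_t\longrightarrow\sum_b p(b)P_b .$$
*If that sequence does not converge, then neither does $\hat P_t$.*

Since $n$ does not depend on $K$, we may take $K$ from Proposition 1. One game then serves all the rules listed there.

**Corollary 1 (Characterization of Common Limits)** *Fix $\alpha,\gamma,m$ as in Theorem 1, and fix $K$. A distribution $p$ on $\{\pm1\}^m$ is limit-computable if and only if, in some two-action game with rational payoffs, it is the marginal of a CE to which every $(\alpha,K,\gamma)$-payoff-led play converges with probability at least $1-2\gamma$.*

*Proof.* Theorem 1 gives one direction. For the other, fictitious play is payoff-led, and its law up to any time is exactly computable. Since $1-2\gamma>1/2$, the coordinatewise medians of $\hat P_t$ converge to the common limit. Normalizing them gives the required sequence. ∎

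### 3.3 SELECTION PRINCIPLES

A *computable selection principle* assigns to each rational two-action game $G$ a distribution $\varphi(G)$ that an algorithm can approximate to any requested accuracy. Maxent CE is an example.

**Corollary 2 (No Computable Principle)** *Fix $\alpha,\gamma,m,K$ as above.*

*(a) For every computable selection principle $\varphi$ there is a game $G$ in which every $(\alpha,K,\gamma)$-payoff-led play converges, with probability at least $1-2\gamma$, to one CE at total variation distance at least $1-2^{1-m}$ from $\varphi(G)$.*

*(b) For $m=1$, even under the promise that the common limit in $G(h,K)$ is $P_{-1}$ or $P_{+1}$, no algorithm decides from the game which one it is.*

*Proof.* (a) By the recursion theorem, there is a program $h$ that constructs its own game $G(h,K)$ and approximates $\varphi$ on it. It finds a $b$ to which $\varphi$ gives marginal probability at most $2^{1-m}$, and prints the point mass at $b$. Play converges to $P_b$.

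(b) Let $h$ print the point mass at $-1$, simulate a given machine, and print the point mass at $+1$ if that machine halts. ∎

### 3.4 OTHER FEEDBACK, AND TWO PLAYERS

By Exp3 [Auer et al., 2002] we mean Hedge with $\eta_t=t^{-1/2}$, run on importance-weighted payoff estimates, with uniform exploration of probability $t^{-1/4}$.

**Theorem 2 (Bandit and Expected Feedback)** *Fix $\alpha\in(5/6,1)$, $\gamma$ and $m$ as in Theorem 1, and a step size $\eta>0$. For sufficiently large $K$, the games $G(h,K)$ can be chosen so that the following also hold.*

*(a) The conclusion of Theorem 1(b) holds when all players use Exp3.*

*(b) Each $G(h,K)$ yields a rational bimatrix game with the same joint actions. In that game, run deterministic multiplicative weights with expected payoffs, step size $\eta$ and uniform initial strategies. The time average of the joint mixed strategies satisfies the conclusion of Theorem 1(b) with certainty. Its limit, when it exists, is a coarse CE.*

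The closest earlier result is that of Andrade, Frongillo and Piliouras [2022]. They proved that continuous-time replicator dynamics, started from specially constructed initial points, is Turing complete. For discrete multiplicative weights they simulated bounded computations and left the unbounded case open. Theorem 2(b) gives an unbounded simulation from the uniform start, with the output read from time averages. Hirota [2026] obtained noncomputable basin probabilities, also for continuous-time replicator dynamics. Moon [2026] showed that fictitious play in certain zero-sum games approaches the equilibrium set without converging to a point.

Those results concern particular dynamics without sampling noise, and in other settings noise is known to make long-run statistics computable [Braverman et al., 2012]. Theorem 1 tolerates unbounded, even adversarial, errors and fixes the limit for a whole class of rules.

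Our construction uses three known ideas. Viossat and Zapechelnyuk [2013] relate no-regret dynamics to continuous fictitious play. Asarin et al. [1995] compute with piecewise-constant derivatives. The programming techniques are those of reversible computation [Bennett, 1973, Morita, 1996, Yokoyama et al., 2008].

## 4 CONSTRUCTING THE GAMES

The players form two sides, $A$ and $B$. Each player's rate depends only on the actions of the opposite side. We specify rates bounded by $2h+2$ in absolute value and divide by this number at the end, which only rescales the score threshold in Definition 1. The integer $N\ge4$ is an absolute constant, chosen in Section 4.4.

### 4.1 THE PROGRAM

A counter machine has finitely many states and integer counters. Its *pattern* $\sigma$ records which counters are positive. From state $q$ it moves to a state $q'=\pi_\sigma(q)\ne q$, and then adds $\delta_c(q')\in\{-1,0,1\}$ to each counter $c$. It is *reversible* if each partial map $\pi_\sigma$ is injective.

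Sequencing preserves reversibility, and so do the following two constructs.

* "If $c>0$, do $\Pi$," where $\Pi$ has no net effect on $c$. The two branches merge under complementary conditions on $c$.
* $\mathrm{Move}(c,c',\Pi)$: "while $c>0$, do $\Pi$, decrement $c$ and increment $c'$." Here $c\ge0$ and $c'=0$ on entry, and $\Pi$ causes no net change in $c$ and no net decrease in $c'$. The head of the loop is entered from outside only when $c'\le0$, and from the body only when $c'>0$.

Two Move loops, out to a scratch counter and back, can add $\pm c$ to another counter while restoring $c\ge0$. They can also multiply $c$ by $N$. To execute "for $i<c$, do $\Pi$," copy $c$ to a scratch counter $r$, run $\mathrm{Move}(r,i,\Pi)$, and subtract $c$ from $i$.

A predicate on nonnegative integers is $\Delta_0$ if it is built from polynomial inequalities by Boolean operations and bounded quantifiers. For every such predicate, a reversible program adds or subtracts its truth value to a counter and restores all other counters. Its running time is polynomial in the values of the arguments. This follows by induction on the formula. Nested loops evaluate polynomials, and a loop sums truth values over a bounded range. An inequality or Boolean operation is handled by computing into a scratch counter, testing it, and subtracting what was added.

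We use one standard fact: *every predicate decidable by a multitape Turing machine in time linear in the binary length of its arguments is $\Delta_0$* [Wrathall, 1978; Hájek and Pudlák, 1993, Chapter V].

Represent distributions by lists of nonnegative integer weights. Let $p_j$ be the last distribution printed when a fixed universal machine runs $h$ for $\lfloor\log_2j\rfloor$ steps. Its weights are at most $j$, and a proposed list can be checked in linear time. For $0\le i<j$, let $b(h,j,i)$ be the first $b$ whose cumulative $p_j$-probability exceeds $i/j$. Each bit of $b(h,j,i)$ is then a $\Delta_0$ predicate. Each value $b$ occurs for a fraction $p_j(b)+O(1/j)$ of the indices $i$.

We can therefore write $b(h,j,i)$ into $m$ output counters, using $1$ for $+1$ and $0$ for $-1$, and erase it again, in $O(j^d)$ steps. The exponent $d\ge1$ is independent of $h$. Let Wait consist of $d+1$ nested loops of length $j$ around an empty body.

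Our machine runs in *epochs* $j=1,2,\dots$. At the start of epoch $j$, two *persistent* counters hold $h$ and $j$, and all others are zero. The epoch is as follows.

1. Pass through two states $g'$ and $g''$.
2. Repeat this *pass* $j$ times: for each $i<j$, write $b(h,j,i)$, execute Wait, and erase the output.
3. Replace $(h,j)$ by $(Nh,N(j+1))$.
4. Enter a state $g$, whose successor is $g'$.

The states $g,g',g''$ have $\delta=0$. In the step from $g$ to $g'$, the game itself will divide every counter by $N$. The machine does not depend on $h$, which is only an initial counter value. Epoch $j$ has $k_j=\Theta(j^{d+3})$ steps, and all but a fraction $O(1/j)$ of them lie in Wait.

### 4.2 THE PAYOFFS

The *machine players* are:

* on side $A$, clock players $u,\bar u$, a player $x_q$ for each state, and a player $c^A$ for each counter;
* on side $B$, clock players $v,\bar v$, players $y_q$ and $c^B$ in the same way, and one more player $\tau$.

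The machine players other than the four clock players are *registers*. The first $m$ players of the game are the $A$-copies of the output counters. We use a player's name for its score as well.

Side $A$ *shows* $q$ if $x_q$ is the only $x$-player playing $+1$. It shows the pattern given by the actions of the players $c^A$. The same terms apply to side $B$. The *running rates* are as follows, with all unspecified rates equal to zero.

**Side $B$, growth.** If $\bar u$ plays $+1$ and $A$ shows $g$, the rates are:

| $v$ | $\bar v$ | $y_g$ | $y_{g'}$ | $\tau$ | other registers of $B$ |
|---|---|---|---|---|---|
| $1$ | $\frac{3-N}{N+1}$ | $-1$ | $1$ | $\frac1N$ | $-\frac{N-1}{N+1}$ |

**Side $B$, otherwise.** Both $v$ and $\bar v$ have rate $a_u$. If $\bar u$ plays $+1$ and $A$ shows $q$ and $\sigma$, with $\pi_\sigma(q)$ defined, then $y_{\pi_\sigma(q)}$ has rate $1$, $y_q$ has rate $-1$, and each $c^B$ has rate $\delta_c(q)$. If moreover $q=g''$, then $\tau$ has rate $-(1+N^{-2})/2$.

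**Side $A$, pause.** If $y_{g'}$ plays $+1$ and $\tau$ plays $-1$, the rates are:

| $u$ | $\bar u$ | $x_g$ | other registers of $A$ |
|---|---|---|---|
| $2$ | $0$ | $1$ | $-1$ |

**Side $A$, otherwise.** Both $u$ and $\bar u$ have rate $-a_v$. If $\bar v$ plays $+1$ and $B$ shows $q'$ and $\sigma$, with $q'=\pi_\sigma(q)$, then $x_{q'}$ has rate $1$, $x_q$ has rate $-1$, and each $c^A$ has rate $\delta_c(q')$. Reversibility makes $q$ unique.

Consider first the *ideal motion*, in which time is continuous and everyone plays the sign of their score. A machine configuration with state $q$ and counter values $c$ has this *ideal position*:
$$(u,\bar u,v,\bar v)=(1,-1,-2,-4),\qquad c^A=2c-1,\qquad c^B=2(c-\delta_c(q))-1.$$
In addition, $x_q=y_q=1$ and the other state players have score $-1$. Finally, $\tau=N^{-2}$ if $q\in\{g',g''\}$, and $\tau=-1$ otherwise.

*Ordinary ticks.* Suppose $q\neq g$. The point $(u,v)$ goes once around the diamond $|u|+|v|=3$ in time $12$. The score $\bar u=u-2$ is positive during $(1,3)$, and $\bar v=v-2$ is positive during $(4,6)$. In the first window, side $B$ catches up on the counters and moves to state $\pi_\sigma(q)$. In the second, side $A$ moves to that state and updates its counters. The tick ends at the ideal position of the next configuration. No pause occurs, because $\tau$ is lowered one tick after $y_{g'}$.

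*The growth tick.* Suppose $q=g$, and measure time from the moment $\bar u$ becomes positive. At that moment $(u,\bar u,v,\bar v)=(2,0,-1,-3)$. At time $1$, both $v$ and $y_{g'}$ cross zero, and the pause begins with $\bar u=1$. At time $N$, $\tau$ crosses zero and the pause ends. At time $N+1$, $\bar u$ returns to zero. The tables now give
$$(u,\bar u,v,\bar v)=(2N,0,N,-N),\quad x_g=y_{g'}=N,\quad \tau=1/N,\quad c^A=c^B=2c-N,$$
and all other state players have score $-N$. Since $2c-N=N(2c/N-1)$, the rest of the tick proceeds as an ordinary one, at $N$ times the scale, with counter values $c/N$. It ends at $N$ times the ideal position that starts the next epoch.

The game also has *start-up players*, defined in the next subsection. When all of them play $+1$, their own rates are positive and the machine players have their running rates. In the ideal motion we let all of them play $+1$.

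**Lemma 1 (The Equilibria $P_b$)** *There are rational distributions $P_b$, independent of $h$, with the following property. Consider an execution of Wait with output $b$, outside the first pass and with $i>0$. Its ideal distribution of play is $P_b+O(1/j)$. Each $P_b$ is a CE.*

*Proof.* All but a fraction $O(1/j)$ of Wait is spent in its innermost for-loop, with the counters of all enclosing loops positive. That loop consists of five Move loops of $j$ iterations each. Within each of them, apart from the first and last iterations, the ideal joint action repeats a fixed periodic sequence with rational durations. This sequence depends only on $b$. Averaging defines $P_b$.

Let $Z_i$ be the ideal score of a machine player. Over an execution of Wait, the integral of $D_i\mathbf 1\{Z_i>0\}$ equals the change in $[Z_i]_+$. This change is $O(1)$, because Wait restores the counters. Dividing by the duration and letting $j\to\infty$ gives $E_{P_b}[D_i\mathbf 1\{a_i=+1\}]=0$. The same argument applies to $-1$. The start-up players satisfy (1) because their rates are positive. ∎

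This proves Theorem 1(a).

### 4.3 STARTING THE MACHINE

Scores begin at zero, so the game must load its own initial position at a scale far above the noise. Call a player *down* when it plays $-1$, and *up* otherwise.

Choose an integer $\kappa$ with $3\cdot2^{-\kappa}\le\gamma$. Put $\beta=(1-\alpha)/2$, and choose $L$ with $\beta(1+\beta)^{L-1}>1/(1-\alpha)$. For a large integer $s$, let
$$s_0=s,\qquad s_l=\lceil s_{l-1}^{1+\beta}\rceil,\qquad \xi=1/\lceil\log_2 s\rceil.$$
The start-up players are:

* $\kappa$ *starters* on side $B$, with rate $1$;
* $\kappa$ *seeds* on side $A$, with rate $1/(2s)-\mathbf 1\{\text{some starter is down}\}$;
* timers $T_1,\dots,T_{L+1}$ on alternating sides, beginning with $B$.

Say that $T_0$ is down if some seed is down. For $1\le l\le L$, timer $T_l$ has rate $s_{l-1}/s_l-\mathbf 1\{T_{l-1}\text{ is down}\}$. Timer $T_{L+1}$ has rate $1-\xi-\mathbf 1\{T_L\text{ is down}\}$.

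Let $Z^0$ be the ideal position at the start of epoch $1$. Each machine player $i$ reads whichever of $T_L,T_{L+1}$ lies on the opposite side. Its rate is $Z_i^0$ when that timer is down, and its running rate when that timer is up. This completes the game. The number of players depends only on $\alpha,\gamma,m$.

Call a play *seeded* if $T_0$ is down in at least half of the first $s$ rounds. By (L2), some starter is down in round $1$, except with probability $2^{-\kappa}$. In that case the seeds have nonpositive scores through round $s$. Applying (L2) to the seeds, and then Markov's inequality, shows that play is seeded except with total probability $3\cdot2^{-\kappa}\le\gamma$.

The rest of the proof is deterministic. Fix any seeded play that satisfies the bound in (L1). Delete its exceptional rounds, renumber the others, and recompute the scores from the remaining rounds. This changes $\hat P_t$ by $o(1)$ and the scores by $O(t^\alpha)$. Interpolate the scores linearly between rounds. There is then a constant $K'$, depending on $K,\alpha,h$ but not on $s$, such that for $t\ge1$:
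$$\text{player } i \text{ plays the sign of } U_i(t) \text{ whenever } |U_i(t)|>K't^\alpha.\tag{2}$$
For large $s$, $T_0$ is still down in at least $s/3$ of the first $s$ rounds.

**Lemma 2 (Loading)** *There are $w=\Omega(s_L)$ and a time $(1+o(1))w$ after which all start-up players are always up. At that time the machine scores are $wZ^0+o(w)$. These estimates hold as $s\to\infty$, uniformly over the plays under consideration.*

*Proof.* Put $\Lambda=s^{1/(1-\alpha)}$. We claim that for $0\le l\le L$ there are positive constants $c_l,C_l$ such that $T_l$ is down in at least $c_ls_l$ of the first $s_l$ rounds, and is always up after round $C_l\Lambda s_l$.

The starters are up after $O(1)$ rounds. Hence the seeds have scores at least $t/(2s)-O(1)$, and by (2) they are up after $O(\Lambda)$ rounds. This gives the claim for $l=0$.

For the inductive step, consider $s_{l-1}\le t\le c_{l-1}s_l/2$. The score of $T_l$ is then at most $-c_{l-1}s_{l-1}/2$. Since $(1+\beta)\alpha<1$, (2) keeps $T_l$ down throughout this range. For $t\ge2C_{l-1}\Lambda s_l$, its score is at least $ts_{l-1}/(2s_l)$. Since $\beta<1-\alpha$, (2) keeps it up. The claim follows.

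Let $Y=\Omega(s_{L-1})$ be the total number of rounds in which $T_{L-1}$ is down, and set $w=Ys_L/s_{L-1}$. After round $C_{L-1}\Lambda s_{L-1}$, the score of $T_L$ is exactly $(t-w)s_{L-1}/s_L$. Put
$$E=\Lambda s_{L-1}+w^{\alpha+\beta}.$$
By (2), $T_L$ is down in all but $O(E)$ of the first $w$ rounds, and is always up after $w+O(E)$. Our choice of $L$ makes $E/w$ at most a negative power of $s$, so $E/\xi=o(w)$.

The score of $T_{L+1}$ is therefore $(1-\xi)t-\min(t,w)+O(E)$. It is down from time $O(E/\xi)$ until time $w$, and always up after $(1+O(\xi))w$. Up to that time, each machine player has rate $Z_i^0$ in all but $o(w)$ rounds. ∎

### 4.4 CONVERGENCE

Say that the scores are *$(w,e,f)$-accurate* if they differ from $w$ times the current ideal position by at most $f$ for the four copies of the persistent counters, and by at most $e$ for all other machine players. An actual tick ends when $(u,v)$ completes its circuit and reaches the ray $v=-2u<0$.

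In the next two lemmas, $\nu$ bounds the threshold in (2) over the period considered, and $\varepsilon_N>0$ is a sufficiently small constant depending on $N$. **All implied constants in these two lemmas are absolute.** In particular, they do not depend on $N$.

**Lemma 3 (Ordinary Ticks)** *Suppose an epoch begins with $(w,e,f)$-accurate scores and has $k$ ordinary ticks. Suppose also that*
$$\Delta:=f+ke+k^2\nu\le\varepsilon_Nw.$$
*Then each of these ticks lasts $12w+O(\Delta)$, and agrees with ideal play at scale $w$ except during time $O(\Delta)$. After them, the scores are $(w,\ O(e+k^2\nu),\ f+O(ke+k^2\nu))$-accurate.*

*Proof.* We argue by induction over the windows. Outside growth and pause, the differences $\theta_A=u-\bar u$ and $\theta_B=v-\bar v$ are exactly constant. The amplitude $\rho=|u|+|v|$ changes only in the strips $|u|\le\nu$ and $|v|\le\nu$. Each strip is crossed at unit speed, because the other coordinate is far from zero. Thus $\rho$ changes by $O(\nu)$ per tick.

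Let $\rho_0$ be the initial amplitude. In each tick, $\bar u$ plays $+1$ for a total time $2(\rho_0-\theta_A)+O(k\nu)$, and $\bar v$ does so for a total time $2(\rho_0-\theta_B)+O(k\nu)$. The two windows are disjoint.

During either window, the registers being read are at rest. By induction they are within $O(\Delta)$ of their ideal values, which have magnitude at least $N^{-2}w$. They therefore play correctly, and the moving registers have their ideal rates. No pause occurs: $\tau$ exceeds $\nu$ while $y_{g'}$ is lowered, and $y_{g'}$ is below $-\nu$ afterwards. No growth occurs, since $A$ does not show $g$ while $\bar u$ plays $+1$.

A register is always raised and lowered in the same window of the clock. If its *net* ideal change so far is $z$, its actual change is consequently
$$z(\rho_0-\theta)+O(k^2\nu)=z\,(w+O(e))+O(k^2\nu),\tag{3}$$
where $\theta$ is $\theta_A$ or $\theta_B$. Since $|z|\le2k$, this continues the induction. Every zero crossing has speed at least $1/2$, and each tick has a bounded number of ideal crossing times. This gives the claim about play.

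At the end, $|z|\le2$ for every register other than the persistent counters, because all scratch counters have been restored. Equation (3) and the bound on $\rho$ give the final accuracy. ∎

**Lemma 4 (Growth)** *Suppose the growth tick begins with $(w,e,f)$-accurate scores and with $\tau=-w$ exactly. If $N\nu\le e$ and $e+f\le\varepsilon_Nw$, then the tick lasts $O(Nw)$ and ends with $(Nw,\ O(e),\ f+O(e))$-accurate scores.*

*Proof.* Measure time from the moment $\bar u$ crosses zero. Side $A$ keeps showing $g$ until its own window opens, since the pause moves its state players away from zero. Side $B$ therefore has its growth rates whenever $\bar u>\nu$. These rates keep $\bar v$ far below zero.

The scores $v$ and $y_{g'}$ cross the strip $[-\nu,\nu]$ at times $w+O(e)$. By then $\bar u$ has risen to $w+O(e)$, and the pause holds it there. Since $\tau$ starts at exactly $-w$ and has rate $1/N$, it crosses the strip at times $Nw+O(N\nu)=Nw+O(e)$. Then $\bar u$ falls at unit speed and reaches zero at time $(N+1)w+O(e)$.

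The actual rates thus agree with the ideal ones except during a total time $O(e)$. All running rates are bounded by $2$, so each score acquires an additional error $O(e)$. The rest of the tick is ordinary at scale $Nw$, and adds another $O(e)$ by the argument for (3). ∎

*Proof of Theorem 1(b).* Suppose epoch $j$ begins at time $t_j$ with $(w_j,e_j,f_j)$-accurate scores. Let $\nu_j$ be the threshold in (2) at time $t_j+C'Nk_jw_j$, where the absolute constant $C'$ is large enough to cover the durations in Lemmas 3 and 4.

Apply Lemma 3. Then replace the scale $w_j$ by the actual value of $-\tau$, which differs from it by $O(e_j+k_j^2\nu_j)$. At this point the persistent counters have ideal scores $O(k_j)$, and all other ideal scores have magnitude at most $4$. Applying Lemma 4 gives, for an absolute integer constant $C\ge1$,
$$w_{j+1}\ge \tfrac12Nw_j,\qquad e_{j+1}\le C(e_j+Nk_j^2\nu_j),\qquad f_{j+1}\le f_j+Ck_j(e_j+Nk_j^2\nu_j).$$
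Fix $N=4C$. Then
$$\frac{e_{j+1}}{w_{j+1}}\le\frac{e_j+Nk_j^2\nu_j}{2w_j},\qquad 
\frac{f_{j+1}}{w_{j+1}}\le\frac{f_j+k_j(e_j+Nk_j^2\nu_j)}{2w_j}.\tag{4}$$

As long as the induction continues, $w_j\ge2^{j-1}w_1$ and $t_j\le\operatorname{poly}(j)\,w_j$. Hence
$$\nu_j/w_j\le\operatorname{poly}(j)\,2^{-(1-\alpha)j}\,w_1^{\alpha-1}.$$
By Lemma 2, as $s\to\infty$ we have $w_1\to\infty$ and $(e_1+f_1)/w_1\to0$. It follows from (4) that
$$(e_j+f_j+\nu_j)/w_j\le\epsilon(s)\lambda^j,$$
where $\lambda<1$ is fixed and $\epsilon(s)\to0$. Since $k_j$ is polynomial in $j$, one sufficiently large $s$ makes the hypotheses of both lemmas hold in every epoch. All constants in our estimates are computable from $h$ and $K$, without running $h$. The algorithm can therefore compute such an $s$.

It remains to average. By Lemmas 1 and 3, each pass of epoch $j$ other than the first has empirical distribution
$$Q_j+o(1),\qquad Q_j=\sum_bp_j(b)P_b,$$
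as $j\to\infty$. Epoch $j$ lasts $\Theta(j^{d+3}w_j)$, and $w_{j+1}/w_j\to N$. A single pass thus takes a vanishing fraction of the elapsed time. So does the part of an epoch outside its passes.

Consequently, at *every* time $t$ in epoch $j$, the distribution $\hat P_t$ is within $o(1)$ of a weighted average of $Q_1,\dots,Q_j$. In this average, the epochs before $j-l$ have total weight $O(2^{-l})$.

If the printed sequence converges to $p$, then $p_j\to p$, and so $\hat P_t\to\sum_bp(b)P_b$. Conversely, each printed distribution equals $p_j$ throughout some block $2^l\le j<2^{l+1}$. At the end of that block, $\hat P_t=Q_j+o(1)$. Distinct limit points of the printed sequence therefore give distinct limit points of $\hat P_t$.

Play is seeded and satisfies the bound in (L1) with probability at least $1-2\gamma$. This completes the proof. ∎

## 5 VERIFYING THE LEARNING RULES

*Proof of Proposition 1.* Under each rule in (a), a player with nonpositive score plays $+1$ with conditional probability at most $1/2$. This gives (L2). Under the inertial rule, a player that starts with $-1$ cannot switch before its score becomes positive. The event in (L2) therefore requires all of $S$ to start with $+1$, which has probability $2^{-|S|}$.

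For (L1), we show that for large $K$ each player causes no exceptional round, except with probability $\gamma/n$. For fictitious play this is immediate. For Hedge, the failure probability is at most $\sum_te^{-\eta Kt^{\alpha-1/2}}$.

For regret matching, fix a player and put $\Phi=[R^+]_+^2+[R^-]_+^2$. Over any $r$ rounds,
$$\Phi(t+r)\le\Phi(t)+2\sum_\pm[R^\pm(t)]_+\big(R^\pm(t+r)-R^\pm(t)\big)+r^2.\tag{5}$$
Without inertia and with $r=1$, the middle term has conditional mean zero. The maximal inequality for nonnegative supermartingales gives $\Pr(\max_{t\le T}\Phi(t)>x)\le T/x$. Summing over dyadic $T$ shows that $R^\pm(t)\le Kt^\alpha$ for all $t$, with probability tending to $1$ as $K\to\infty$.

On this event, an action with nonnegative regret trails the other by at most $Kt^\alpha$. An action with negative regret is played only when both regrets are nonpositive. In that case they have always been so, since playing an action with positive regret leaves that regret unchanged. Until a regret first becomes positive, all the player's actions are fair coin flips, so $R^++R^-$ is a martingale with increments bounded by $1$. During that period $|U|\le|R^++R^-|$, and Azuma's inequality gives the required bound.

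With inertia, the action played always has nonnegative regret. Either the other action has never been used, or this regret has not changed since the last switch. It thus suffices to bound $\Phi$. We adapt the block argument of Hart and Mas-Colell [2000].

For $r=\lceil t^{1/3}\rceil$ rounds, freeze all switching probabilities at their time-$t$ values. The frozen and actual processes can be coupled to agree except with probability $O(nr^2/t)$. In the frozen process the players are independent Markov chains. Let $z_l$ be the probability that our player plays $+1$ at step $l$. That step contributes
$$\mu t\,E[D]\,(z_{l+1}-z_l)$$
to the expectation of the sum in (5). The two switching probabilities sum to at most $1$, so $z_l$ is monotone, and these contributions total at most $\mu t$.

The expected increase in $\Phi$ over the actual block is therefore $O(\mu t+nr^3)=O(t)$. There are $O(T^{2/3})$ blocks up to time $T$. The maximal inequality at block ends now gives the bound $O(T^{5/3})/x$. Regrets move by at most $r$ within a block. Since $\alpha>5/6$, summing over dyadic $T$ completes the proof. No constant depends on the game. ∎

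*Proof of Theorem 2.* The proof of Theorem 1 used (L2) only to show that play is seeded. It therefore suffices to check (L1) and seeding.

(a) The error in an estimated score is a martingale with variance $O(t^{5/4})$. By the maximal inequality on dyadic intervals, it is $O(t^{2/3})$ for all $t$, with probability as high as desired. Exploration takes $O(nT^{3/4})$ of the first $T$ rounds in expectation. Markov's inequality on dyadic intervals and the bound for Hedge then give (L1).

With probability tending to $1$ as $s\to\infty$, exploration puts a starter down in $\Omega(s^{3/4})$ of the first $s/4$ rounds. Throughout $[s/4,s]$, the seeds then have scores, and hence estimated scores, of at most $-\Omega(s^{3/4})$. In each of these rounds they are down with conditional probability $1-o(1)$. Taking $s$ large enough gives seeding with the required probability.

(b) Let one player choose all the actions of side $A$ and receive the average of that side's payoffs. Do the same for side $B$. Each rate depends only on the opposite side, so each of the two payoffs is additive in its owner's bits. Multiplicative weights therefore factors into two-action Hedge rules, with step size $\eta/|A|$ or $\eta/|B|$, run on expected scores.

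For the analysis, draw a joint action independently from the mixed strategies of each round. By Azuma's inequality, the sampled and expected scores differ by $O(t^{2/3})$ for all $t$, with probability as high as desired. So the sampled play satisfies (L1).

Before normalization, the expected score of a seed is at most $t/(2s)-(1-2^{-\kappa})\le0$ for $1\le t\le s$. All seeds are therefore up with probability at most $2^{-\kappa}$ in each of the first $s$ rounds, and seeding follows as before.

The conclusion of Theorem 1(b) thus holds for the sampled play with positive probability. Almost surely, its empirical distribution differs by $o(1)$ from the time average of the joint mixed strategies. That average is deterministic, so the conclusion holds for it with certainty. Finally, the gain from a constant deviation in the bimatrix game is an average of individual gains, each nonpositive by (1). ∎

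## 6 DISCUSSION

**Maximum entropy and learning.** The negotiation procedure of Ortiz et al. [2007] converges to the Maxent CE by having players exchange joint strategies. Our results do not affect that procedure, or the case for Maxent CE as a recommendation. They concern its use as a prediction of what the standard no-regret rules will do. Corollary 2 shows that replacing entropy by any other computable selection cannot make that prediction correct in every game.

**Scope.** The construction needs exact cancellations among payoffs, so it leaves open whether a computable principle describes common limits in generic games. The game depends on the tolerance $K$, and for randomized rules the guarantee is high probability, not probability one. Rules that discard past losses, such as regret matching$^+$, need not be payoff-led. We have not tried to minimize the number of players.

**Conclusions.** Convergence of no-regret learning to a single CE, even when the standard rules all agree on it, does not make that CE computable. On designated players of rational two-action games, the only restriction on such a common limit is the one imposed by the definition of learning itself: it must be the limit of something computable.
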